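# Weak Informativity and the Addition of Noise to a Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common way to make a prior less informative is to add independent noise to the parameter. We ask when the new prior is uniformly weakly informative relative to the old one, in the prior-data conflict sense of Evans and Jang. For a normal mean, in any dimension and at any fixed sample size, a noise distribution succeeds for every base prior if and only if it is geometrically infinitely divisible. So Laplace and horseshoe noise always succeed. Normal and $t$ noise can instead raise the prior probability of a conflict from $\epsilon$ to $1-\epsilon$. Normal noise does succeed for every log-concave base prior, symmetric or not, and in one dimension so does $t$ noise. We also show that weak informativity is not transitive, and give finite-sample constructions for arbitrary base priors on variances and binomial probabilities.

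## 1. Introduction

Suppose that a prior $\Pi_1$ for a location parameter $\theta$ has been elicited, or carried over from an earlier study, and that we do not entirely trust it. A familiar remedy is to use the distribution $\Pi_2=\Pi_1*Q$ of $\theta+Z$, where $Z\sim Q$ is independent noise. Historical information is often discounted in this way, usually with $Q$ normal (see, e.g., Hobbs et al., 2011). For which $Q$ can we be sure that $\Pi_2$ is less informative than $\Pi_1$, whatever $\Pi_1$ may be? Convolution never decreases variance or entropy, so it might seem that any centered $Q$ will do.

Evans and Jang (2011), building on Gelman (2006), gave this question a precise meaning. They call $\Pi_2$ weakly informative relative to $\Pi_1$ if, for data generated under $\Pi_1$, it is no more likely than $\Pi_1$ to produce a prior-data conflict. Their theorems concern normal and inverse gamma base priors, and several are asymptotic. Later work has searched parametric families by simulation (Nott et al., 2018; Chakraborty, Nott and Evans, 2022). Evans and Jang showed that inflating the covariance of a normal prior always works, and this amounts to adding normal noise. They also remarked that their theory gives no grounds for preferring one shape of weakly informative prior to another. Asking that a construction work for all base priors supplies such grounds, and the shapes it selects are neither normal nor $t$.

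In Section 2 we give a general device for weakening a prior. Section 3 contains the main results. There we determine all the noise distributions that work for every base prior, show how badly normal and $t$ noise can fail, and show that log-concavity of the base prior rescues normal noise and, in one dimension, $t$ noise. Section 4 treats other models.

We first recall the definitions. Let $T$ be a minimal sufficient statistic for a model $\{P_\theta:\theta\in\Theta\}$, and let $M_i$ be its prior predictive distribution under the proper prior $\Pi_i$. We write $m_i$ for the density that Evans and Jang denote by $m_{iT}^*$. It is taken with respect to a measure $\nu$ that does not depend on the prior. This is counting measure when $T$ is discrete, and can be taken to be Lebesgue measure when $T$ is linear in continuous data. Following Evans and Moshonov (2006), a conflict between $\Pi_i$ and the observed value $t_0$ is signaled by a small value of
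$$P_i(t_0)=M_i\bigl(m_i(t)\le m_i(t_0)\bigr).$$
Let $x_\gamma$ be the $\gamma$-quantile of $P_1(t_0)$ when $t_0\sim M_1$. Then $\Pi_2$ is *uniformly weakly informative* relative to $\Pi_1$ if
$$M_1(P_2\le x_\gamma)\le x_\gamma\quad\text{for every }\gamma. \tag{1}$$

By a *location model* we mean that $T=\theta+\varepsilon$ in $\mathbb R^k$, where $\varepsilon$ has a Lebesgue density. The *normal model* has $\varepsilon\sim N_k(0,n^{-1}I)$, so that $T$ is the mean of a sample of $n$ from $N_k(\theta,I)$. In a location model, adding noise to $\theta$ gives $m_2=Q*m_1$.

## 2. Weakening a Prior

It is convenient to work with a form of (1) that does not involve quantiles.

**Definition 1.** We say that $m_2$ *weakens* $m_1$, or that $\Pi_2$ weakens $\Pi_1$, if
$$M_1(m_2>r)\ge M_2(m_2>r)\quad\text{for every }r>0. \tag{2}$$

The event $\{P_2\le x\}$ has $M_2$-probability at most $x$, and it is of the form $\{m_2\le r\}$ or $\{m_2<r\}$. So (2) gives $M_1(P_2\le x)\le x$ for every $x$, and hence (1). In the normal model the $m_i$ are analytic and nonconstant, so their level sets are null. Then $x_\gamma=\gamma$, and (1) and (2) are equivalent, as in Lemma 1 of Evans and Jang (2011).

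Integrating over $r$, and conversely approximating indicators, shows that (2) is equivalent to
$$\int g(m_2)(m_1-m_2)\,d\nu\ge0 \tag{3}$$
for every bounded, nondecreasing, Lipschitz function $g$. From (3) we see that weakening is preserved under $L^1$ limits of the pair $(m_1,m_2)$.

Write $m_\Pi$ for the prior predictive density under $\Pi$, and $\Pi R$ for the result of applying a Markov kernel $R$ on $\Theta$ to $\Pi$.

**Definition 2.** The kernel $R$ is *dispersing* if, for every prior $\Pi$ and every $r>0$,
$$\int(m_{\Pi R}-r)^+\,d\nu\le\int(m_\Pi-r)^+\,d\nu .$$

In a location model, adding any independent noise is dispersing, by Jensen's inequality. This does not give (2), which requires $M_1$ to do well on sets that are chosen by $m_2$. It does give (2) if the dispersion is stopped at a suitable random time. Throughout, $\tau$ is a standard exponential variable independent of everything else. Proofs of the numbered results are in the Appendix.

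**Lemma 1.** *Suppose that $\theta\mapsto P_\theta$ is continuous in total variation. Let $(\theta_s)_{s\ge0}$ be a time-homogeneous Markov process on $\Theta$, with right-continuous paths, whose transition kernels are dispersing. If $\theta_0\sim\Pi_1$, then the distribution of $\theta_\tau$ weakens $\Pi_1$.*

The mechanism here is known in another setting. When $m_2$ is obtained from $m_1$ by a resolvent, (3) is an inequality of the type that defines the completely accretive operators of Bénilan and Crandall (1991). The link between resolvents and maximum principles, which we use for the converse in Theorem 1, is classical in potential theory (see Berg and Forst, 1975).

## 3. Adding Noise to a Location Parameter

Let $\chi(\xi)=\int e^{-i\xi'z}Q(dz)$ be the Fourier transform of the noise distribution.

### 3.1 Arbitrary Base Priors

A distribution $Q$ is *geometrically infinitely divisible* if it is the distribution of $X_\tau$ for some Lévy process $(X_s)$ with $X_0=0$. Equivalently,
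$$\chi=1/(1+\psi), \tag{4}$$
where $\psi$ is a Lévy exponent, that is, $Ee^{-i\xi'X_s}=e^{-s\psi(\xi)}$. The class was introduced by Klebanov, Maniya and Melamed (1984) in connection with sums of a geometric number of terms.

**Theorem 1.** *For a probability distribution $Q$ on $\mathbb R^k$, the following are equivalent.*

*(a) $Q$ is geometrically infinitely divisible.*

*(b) In every location model, $\Pi_1*Q$ weakens $\Pi_1$ for every prior $\Pi_1$.*

*(c) For some $n$, in the normal model, $\Pi_1*Q$ is uniformly weakly informative relative to $\Pi_1$ for every $\Pi_1$ that has a bounded density with compact support.*

No symmetry, smoothness or moment condition is placed on $Q$. Note also that success at one sample size implies success at all of them.

Many priors in current use satisfy (a). Let $\zeta\sim N_k(0,I)$ and $Z=V^{1/2}\Sigma^{1/2}\zeta$, where $V$ is independent of $\zeta$ and is a mixture of exponential variables. Then $s\mapsto Ee^{-sV}$ is a Stieltjes function, so its reciprocal is a Bernstein function (Schilling, Song and Vondraček, 2012, Theorem 7.3). Hence (4) holds, with $(X_s)$ a subordinated Brownian motion. An exponential $V$ gives the Laplace distribution. The completely monotone density $v^{-1/2}(1+v)^{-1}/\pi$ for $V$ gives the horseshoe of Carvalho, Polson and Scott (2010).

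On the other hand, a Lévy exponent grows at most quadratically, so (4) forces $|\chi(\xi)|\ge c/(1+|\xi|^2)$ for some $c>0$. This excludes normal, $t$, logistic and uniform noise. For $k\ge2$ it also excludes noise with independent Laplace coordinates.

For Laplace noise the reduction in conflicts has a simple form. Take the normal model with $k=1$, and let $Z$ have density $q(z/c)/c$, where $q(z)=e^{-|z|}/2$. Then $m_1=m_2-c^2m_2''$. Integrating over the region $\{m_2>r\}$ that has $M_2$-probability $1-\gamma$ gives
$$M_1(P_2\le\gamma)=\gamma-c^2\sum_j|m_2'(t_j)|,$$
where the $t_j$ are the endpoints of the intervals that make up the region. The left side is continuous in $c$. As $c\to\infty$ we have $c\,m_2(cz)\to q(z)$ uniformly, so $P_2(t)\to1$ for each $t$ and the left side tends to 0. Thus, for any base prior, $c$ can be chosen to halve the probability of a conflict at level $\gamma$, or to reduce it by any other proportion less than 1.

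### 3.2 Normal and $t$ Noise

Theorem 1 leaves open the possibility that normal or $t$ noise fails only slightly. In fact the failure can be as bad as possible.

**Theorem 2.** *Suppose that, for some unit vector $e$, the function $\omega(\lambda)=|\chi(\lambda e)|$ is positive and nonincreasing on $[0,\infty)$, and that $\lambda^p\omega(\lambda)\to0$ as $\lambda\to\infty$ for every $p$. Let $0<\epsilon<1$. Then there is a prior $\Pi_1$, having a bounded density with compact support, such that in the normal model $\Pi_2=\Pi_1*Q$ satisfies*
$$M_1(P_2\le\epsilon)\ge1-\epsilon$$
*for all sufficiently large $n$.*

The hypothesis holds for nondegenerate normal noise, for logistic noise, and for $t$ noise with any degrees of freedom. The base prior in the proof is shaped like a fine comb. The noise erases the teeth and leaves a slight ripple, and almost all of the teeth lie in its troughs.

It has been suggested that a conflict can be resolved by moving up a hierarchy of successively weaker priors (Evans, 2019). The next result shows that each member of such a hierarchy should be compared with the base prior itself.

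**Corollary 1.** *Uniform weak informativity is not transitive. For every $\epsilon\in(0,1)$ there are a sample size in the normal model with $k=1$ and a finite sequence of priors such that each is uniformly weakly informative relative to its predecessor, while for data generated under the first, the last produces a conflict at level $\epsilon$ with probability at least $1-\epsilon$.*

### 3.3 Log-Concave Base Priors

The base priors in Theorem 2 have many modes, and one would hope for better behavior when $\Pi_1$ has a regular shape. If everything is log-concave and symmetric about the origin, then $\{m_2>r\}$ is convex and symmetric, and (2) follows from the inequality of Anderson (1955). For a skewed prior this argument is not available. Nevertheless, we have the following.

**Theorem 3.** *Consider a location model in which the distribution of $\varepsilon$ is log-concave, and let $\Pi_1$ be log-concave. Then $\Pi_1*Q$ weakens $\Pi_1$ in each of the following cases:*

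*(i) $Q=N_k(0,\Sigma)$, for any $k$ and any positive semidefinite $\Sigma$;*

*(ii) $k=1$ and $Q$ is a scale mixture of centered normal distributions.*

Case (ii) includes every centered $t$ distribution. When $\Pi_1$ is normal, (i) is the sufficiency half of Theorem 1 of Evans and Jang (2011).

Part (i) says that if $Y$ has a log-concave density and $Z$ is independent, centered and normal, then $\Pr(Y\in U)\ge\Pr(Y+Z\in U)$ for every highest density region $U$ of $Y+Z$. The closest nonsymmetric versions of Anderson's inequality that we know take $Y$ to be normal. They are due to Fogarty (2026), for convex sets of probability at least one half, and to Milman, Nakamura and Tsuji (2026, Lemma 1.13), for convex sets with Gaussian barycenter at the origin. Our proof uses the familiar device of bounding a log-concave function from below at a barycenter (compare Fradelizi, 1997).

Two examples, both in the normal model with $k=1$, show that neither log-concavity of $\Pi_1$ nor the form of $Q$ can be relaxed to unimodality.

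**Example 1.** Let $\Pi_1$ be standard exponential and let $Q$ be uniform on $[-1,1]$. The density of $\Pi_2$ has its unique maximum at 1, where it equals $e^{-1}\sinh1$. This exceeds the value $e^{-1}$ of the density of $\Pi_1$. So (2) fails for the two prior densities when $r$ is near the maximum. Since $m_1$ and $m_2$ converge to these densities in $L^1$, it fails for all large $n$.

**Example 2.** Let $Q=N(0,1)$, and let $\Pi_1$ be an equal mixture of a point mass at 0 and the uniform distribution on $[0,10]$. The density of $\Pi_2$ has its unique maximum near $0.1$, where it exceeds $0.2$. In a neighborhood of this point $m_1\to0.05$ uniformly, so again (2) fails for all large $n$.

## 4. Applications

Lemma 1 is not tied to additive noise. Each construction below is valid for every base prior and every sample size.

### 4.1 Scale Mixtures for a Normal Mean

In the normal model, fix $\mu_0\in\mathbb R^k$ and replace $\theta$ by $\mu_0+W(\theta-\mu_0)$, where $W$ is independent of $\theta$. This weakens every prior provided that $W\ge1$ and $\log W$ is geometrically infinitely divisible.

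To see this, write $\log W=X_\tau$. Since $X_\tau\ge0$, we have $X_s\ge0$ almost surely for each $s$. Theorem 1.6 of Aishwarya and Li (2024), applied to linear contractions, says that for bounded $\theta$ and convex $\phi$ with $\phi(0)=0$, the integral of $\phi$ of the density of $c\theta+\varepsilon$ is nonincreasing in $c>0$. Take $\phi(u)=(u-r)^+$, and remove the boundedness assumption by approximation in $L^1$. Dilations by $c\ge1$ are then dispersing, and by convexity so are their mixtures. Lemma 1 now applies to $\theta_s=\mu_0+e^{X_s}(\theta_0-\mu_0)$.

The simplest choice is a Pareto variable, with $\Pr(W>w)=w^{-\alpha}$ for $w\ge1$. The center $\mu_0$ need not be a mode of $\Pi_1$.

### 4.2 Variances and the Normal Regression Model

For a sample from $N(0,\sigma^2)$, the density used in the check is proportional to the Lebesgue density $m$ of $(\sum x_i^2/n)^{1/2}$ (Evans and Jang, 2011, Section 3.3). Replacing $\sigma$ by $W\sigma$ weakens every prior provided that $\log W$ is geometrically infinitely divisible and $E(1/W)\le1$.

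Indeed, write $W_s=e^{X_s}$ and $\kappa=E(1/W_1)$. Since $E(1/W)=\int_0^\infty e^{-s}\kappa^s\,ds$, we have $E(1/W_s)=\kappa^s\le1$. Hence
$$E\{W_s^{-1}m(t/W_s)\}-r\le E\{W_s^{-1}(m(t/W_s)-r)^+\}.$$
Taking positive parts and integrating over $t$ shows that multiplication by $W_s$ is dispersing, so Lemma 1 applies.

In the regression model $y\sim N_n(X\beta,\sigma^2I)$, Evans and Jang check the prior on $\beta$ through the conditional prior predictive density of the least squares estimate, given the residual sum of squares. Adding independent noise $Z\sim Q$ to $\beta$ convolves this density with $Q$ and leaves the distribution of the residual sum of squares unchanged. Theorem 1(b), with a point mass as the prior, says that $Q*m$ weakens $m$ for every density $m$. So geometrically infinitely divisible noise weakens this check for an arbitrary joint prior on $(\beta,\sigma^2)$.

### 4.3 The Binomial

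Let $T\sim\text{Binomial}(n,\theta)$. For $c>0$, let $(\theta_s)$ be the Wright–Fisher diffusion with generator $c\mathcal L$, where $\mathcal Lf=(\theta(1-\theta)f')'$. With $b_t(\theta)=\binom nt\theta^t(1-\theta)^{n-t}$, direct differentiation gives the classical identity
$$\mathcal Lb_t=(t+1)(n-t)(b_{t+1}-b_t)+t(n-t+1)(b_{t-1}-b_t).$$
So the prior predictive evolves as the distribution of a birth and death chain with symmetric rates. Its transition matrices are doubly stochastic, and Jensen's inequality shows that the diffusion is dispersing. By Lemma 1, the distribution of $\theta_\tau$ weakens that of $\theta_0$.

Explicitly, the $j$th Legendre coefficient of the base prior is divided by $1+cj(j+1)$. As $c$ increases from 0 to $\infty$, this moves from the base prior to the uniform prior through priors that are all uniformly weakly informative relative to the base prior.

## 5. Conclusions

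Whether noise makes a prior weakly informative depends on the shape of the noise. The distributions that work for every base prior are exactly the geometrically infinitely divisible ones. Normal noise is safe when the base prior and the errors are log-concave, but no such guarantee is possible in general. When the base prior has an irregular form, as with a mixture of expert opinions, Laplace or horseshoe noise retains the guarantee.

Our classification covers additive noise only, and the conditions in Section 4 are only shown to be sufficient. We also do not know whether Theorem 3(ii) holds for $k\ge2$, where our proof would require the sets $\{m_2>r\}$ to be convex.

## Appendix

**Proof of Lemma 1.** Let $R_s$ be the transition kernels and let $\Pi_2$ be the distribution of $\theta_\tau$. Fix $r>0$ and put $U=\{m_2>r\}$, so that $\nu(U)\le1/r$. Since $R_h$ is dispersing,
$$\int_Um_{\Pi_2R_h}\,d\nu\le r\nu(U)+\int(m_{\Pi_2R_h}-r)^+d\nu\le r\nu(U)+\int(m_2-r)^+d\nu=M_2(U).$$
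Put $a(s)=E\,P_{\theta_s}(T\in U)$. By the lack of memory of $\tau$, for every $h>0$,
$$M_2(U)=\int_0^he^{-s}a(s)\,ds+e^{-h}\int_Um_{\Pi_2R_h}\,d\nu .$$
Therefore $\int_0^he^{-s}a(s)\,ds\ge(1-e^{-h})M_2(U)$. As $s\downarrow0$, bounded convergence gives $a(s)\to M_1(U)$. Dividing by $h$ and letting $h\downarrow0$ gives (2). $\square$

The proofs of Theorems 1 and 2 use truncations of periodic densities. Let $\langle u\rangle$ denote the limit, as $L\to\infty$, of the average of $u$ over $C_L=[-L,L]^k$. This exists for any continuous function of finitely many trigonometric polynomials, and for a periodic function it is the average over a period.

**Lemma A.1.** *Let $h\ge0$ be a trigonometric polynomial on $\mathbb R^k$ with $\langle h\rangle=1$. Put $c_L=\int_{C_L}h$ and $\pi_L=h1_{C_L}/c_L$. If $\rho_1,\rho_2$ are probability measures and $g$ is bounded and Lipschitz, then as $L\to\infty$,*
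$$\int g(c_L\,\rho_2*\pi_L)\,(\rho_1*\pi_L)\,dx\to\bigl\langle g(\rho_2*h)\,(\rho_1*h)\bigr\rangle .$$

**Proof.** We have $c_L\sim(2L)^k$. By dominated convergence,
$$\|\rho_i*(h1_{C_L})-(\rho_i*h)1_{C_L}\|_1\le\|h\|_\infty\int\operatorname{Vol}\bigl(C_L\triangle(C_L+z)\bigr)\rho_i(dz)=o(L^k).$$
Both functions on the left are bounded by $\|h\|_\infty$. So replacing each $c_L\,\rho_i*\pi_L$ by $(\rho_i*h)1_{C_L}$ changes the integral by $o(L^k)/c_L=o(1)$. $\square$

**Proof of Theorem 1.** That (a) implies (b) is Lemma 1 with $\theta_s=\theta_0+X_s$, and (b) clearly implies (c). Suppose then that (c) holds, so that (3) holds for the priors named there.

We first show that, for every real trigonometric polynomial $u$ and every nondecreasing, locally Lipschitz $g$,
$$\langle g(v)(u-v)\rangle\ge0,\quad\text{where }v=Q*u. \tag{A.1}$$
Since $v$ is bounded, we may assume that $g$ is bounded and Lipschitz. The Fourier transform of $N=N_k(0,n^{-1}I)$ has no zeros, so $u=N*u_0$ for a real trigonometric polynomial $u_0$. Let $h=a+\delta u_0$, where $a=1-\delta\langle u_0\rangle$ and $\delta>0$ is so small that $h\ge0$. Then $N*h=a+\delta u$ and $Q*N*h=a+\delta v$. Apply (3) to the base prior $\pi_L$ and the function $s\mapsto g((c_Ls-a)/\delta)$. Lemma A.1, with $\rho_2=Q*N$ and with $\rho_1$ equal in turn to $N$ and $Q*N$, shows that the left side of (3) converges to $\delta\langle g(v)(u-v)\rangle$. This proves (A.1).

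Next we show that $\chi$ has no zeros. Suppose that $\chi(\xi)=0$. Since $\chi$ is continuous and $\chi(0)=1$, there is an odd positive integer $j$ with $\chi(\xi/j)\ne0$. For real $\lambda$ put
$$u(x)=\operatorname{Re}\{e^{i\xi'x/j}/\chi(\xi/j)\}+\lambda\cos(\xi'x).$$
Then $v(x)=\cos(\xi'x/j)$ for every $\lambda$. With $g(s)=s^j$, the left side of (A.1) is an affine function of $\lambda$ with slope $\langle\cos^j(\xi'x/j)\cos(\xi'x)\rangle=2^{-j}$. It is therefore negative for some $\lambda$, which is a contradiction.

We can now define $\psi=1/\chi-1$. It is continuous, with $\psi(0)=0$ and $\psi(-\xi)=\overline{\psi(\xi)}$. Let $A$ be the operator on trigonometric polynomials that multiplies the coefficient of $e^{i\xi'x}$ by $\psi(\xi)$. Then $Q*(v+Av)=v$, so (A.1) gives $\langle g(v)Av\rangle\ge0$ for every real trigonometric polynomial $v$.

Take a positive integer $D$, points $\xi_1,\ldots,\xi_l\in D^{-1}\mathbb Z^k$, and complex numbers $z_1,\ldots,z_l$ with sum 0. For $\eta>0$ put
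$$p(x)=\Bigl|\sum_jz_je^{i\xi_j'x}\Bigr|^2,\qquad v(x)=-p(x)-\eta\sum_{j=1}^k\{1-\cos(x_j/D)\}.$$
On the torus $\mathbb R^k/2\pi D\mathbb Z^k$ we have $v\le0$, with equality only at the origin. With $g(s)=(s+\beta)^+$, the densities $g(v)/\langle g(v)\rangle$ concentrate at the origin as $\beta\downarrow0$. Hence $Av(0)\ge0$. Letting $\eta\downarrow0$ gives
$$Ap(0)=\sum_{j,j'}z_j\bar z_{j'}\psi(\xi_j-\xi_{j'})\le0 .$$
By continuity this holds for all $\xi_j\in\mathbb R^k$.

Schoenberg's theorem (Berg and Forst, 1975, Section 7) states that, for a Hermitian function $\psi$ with $\psi(0)=0$, these inequalities imply that $e^{-s\psi}$ is positive definite for every $s>0$. By Bochner's theorem, $\psi$ is then a Lévy exponent. So (4) holds. $\square$

**Proof of Theorem 2.** Choose an integer $J\ge3$ with $(1-1/J)(1-2/J)>1-\epsilon$, and put
$$F(y)=\Bigl|\sum_{j=0}^{J-1}e^{ijy}\Bigr|^2,\qquad y\in\mathbb R .$$
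This has degree $J-1$ and mean $J$, and its coefficients are nonnegative with sum $J^2$. In $[0,2\pi)$ it vanishes exactly at the points $2\pi j/J$ with $1\le j\le J-1$. Choose $\eta\in(0,J/4)$ so small that $\langle1\{F\le5\eta\}\rangle<\epsilon$.

Let $H(y)$ be a Fejér kernel, normalized to have mean 1 and evaluated at $Jy$. Then $H\ge0$, its coefficients are nonnegative, and its frequencies are multiples of $J$. As the order of the kernel increases, $H(y)\,dy/2\pi$ converges weakly on the circle to the uniform distribution on the $J$ points $2\pi j/J$. So we can fix the order so that
$$\langle H\,1\{F<\eta\}\rangle\ge1-2/J .$$

For $\lambda>0$, regard $F$ and $H$ as functions on $\mathbb R^k$ through $y=\lambda e'x$. Let $w$ be the trigonometric polynomial, with the frequencies of $F-J$, such that $Q*w=F-J$. Then $\langle w\rangle=0$ and $\|w\|_\infty\le J^2/\omega((J-1)\lambda)$. Put $\delta=J^{-3}\omega((J-1)\lambda)$ and
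$$h=(1-1/J)H+1/J+\delta w .$$
Then $h\ge(1-1/J)H\ge0$ and $\langle h\rangle=1$. Since $\omega$ is nonincreasing, $v=Q*h$ satisfies
$$|v-1-\delta(F-J)|\le H(0)\,\omega(J\lambda). \tag{A.2}$$

Now $\liminf_{\lambda\to\infty}\omega(J\lambda)/\omega((J-1)\lambda)=0$. Otherwise iteration would bound $\omega$ below by a negative power of $\lambda$ along a geometric sequence, contrary to hypothesis. So we can fix $\lambda$ such that the right side of (A.2) is at most $\delta\eta$.

Put $r_j=1+\delta(j\eta-J)$ for $j=2,3,4$, and note that $r_4\le1$. By (A.2), $F<\eta$ implies $v\le r_2$, and $v\le r_4$ implies $F\le5\eta$. Choose Lipschitz functions $g_1,g_2$ with
$$1\{s\le r_2\}\le g_1(s)\le1\{s\le r_3\}\le g_2(s)\le1\{s\le r_4\}.$$
Then
$$\langle g_1(v)h\rangle\ge(1-1/J)(1-2/J)>1-\epsilon,\qquad\langle g_2(v)v\rangle\le\langle1\{F\le5\eta\}\rangle<\epsilon .$$
By Lemma A.1 we can fix $L$ so that the densities $\pi_1=\pi_L$ and $\pi_2=Q*\pi_L$ satisfy
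$$\int g_1(c_L\pi_2)\pi_1\,dx>1-\epsilon,\qquad\int g_2(c_L\pi_2)\pi_2\,dx<\epsilon .$$

Let $\Pi_1$ have density $\pi_1$. As $n\to\infty$ we have $m_i\to\pi_i$ in $L^1$, so for all large $n$ these inequalities hold with $m_i$ in place of $\pi_i$. The set $S=\{c_Lm_2\le r_3\}$ then has $M_1(S)>1-\epsilon$ and $M_2(S)<\epsilon$. Finally, $P_2(t)\le M_2(S)$ for every $t\in S$. $\square$

**Proof of Corollary 1.** Take $\Pi_1$ and $n$ from Theorem 2, with $Q=N(0,1)$ and with $\epsilon/2$ in place of $\epsilon$. Starting from $\Pi_1$, add centered Laplace noise of variance $1/j$ a total of $j$ times. By Theorem 1, each step is uniformly weakly informative.

By the central limit theorem, the final prior predictive density converges to $m_2$, pointwise and in $L^1$, as $j\to\infty$. The level sets of $m_2$ are null, so the corresponding $P$-values $P^{(j)}$ converge pointwise to $P_2$. Fatou's lemma gives
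$$\liminf_jM_1(P^{(j)}\le\epsilon)\ge M_1(P_2\le\epsilon/2)\ge1-\epsilon/2,$$
and any sufficiently large $j$ will do. $\square$

**Proof of Theorem 3.** Write $Z=V^{1/2}\Sigma^{1/2}\zeta$, with $\zeta\sim N_k(0,I)$ independent of $V$. In case (i) take $V=1$, and in case (ii) take $\Sigma=1$. Since weakening is preserved under $L^1$ limits, we may assume that $V$ takes finitely many values, all positive.

We use the theorem of Prékopa (1973) that marginals, and hence convolutions, preserve log-concavity. It shows that $m_1$ is log-concave, and in case (i) that $m_2$ is too. In case (ii), $m_2$ is the convolution of a log-concave density with a unimodal density, so it is unimodal (Ibragimov, 1956). In both cases $U=\{m_2>r\}$ is a convex set of finite volume, and we may suppose that $M_2(U)>0$. Put
$$F(z)=M_1(U-\Sigma^{1/2}z),\qquad G_s(y)=EF(y+s^{1/2}\zeta),$$
$$d(s)=\nabla G_s(0)=s^{-1/2}E\{\zeta F(s^{1/2}\zeta)\}.$$
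The function $F$ is bounded and continuous, and by Prékopa's theorem $F$ and $G_s$ are log-concave. We have $F(0)=M_1(U)$ and $EG_V(y)=M_2(U-\Sigma^{1/2}y)$. So we must show that $EG_V(0)\le F(0)$.

No set with the volume of $U$ has larger $M_2$-probability than $U$. Hence $EG_V(y)$ is maximized at $y=0$, and
$$E\,d(V)=0. \tag{A.3}$$
If $F(0)=0$, then the nonempty open convex set $\{F>0\}$ lies in a half-space $\{z:b'z>0\}$. This gives $b'd(s)>0$ for all $s$, contradicting (A.3). So $F(0)>0$, and we rescale $F$, and with it $G_s$ and $d$, to make $F(0)=1$.

By concavity there is a vector $a$ with $\log F(z)\le a'z$ for all $z$. Since $u-1\le u\log u$ for $u\ge0$, we get $F(z)-1\le F(z)\,a'z$. Putting $z=s^{1/2}\zeta$ and taking expectations gives
$$G_s(0)-1\le s\Delta(s),\quad\text{where }\Delta(s)=a'd(s). \tag{A.4}$$
In case (i), (A.3) says that $d(1)=0$. So $G_1(0)\le1$, as required.

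Consider case (ii). If $G_s(0)\le1$ for every $s$, there is nothing to prove. Otherwise $a\ne0$ by (A.4), and we put $s_*=\sup\{s:G_s(0)>1\}$. This is finite, because $F$ is integrable and so $G_s(0)\to0$ as $s\to\infty$.

We claim that $\Delta(s)>0$ for $0<s<s_*$. Choose $s_1>s$ with $G_{s_1}(0)>1$, so that $\Delta(s_1)>0$ by (A.4). If $\Delta(s)\le0$, then by continuity $d(s_2)=0$ for some $s_2\in[s,s_1)$. The smooth, positive, log-concave function $G_{s_2}$ then has its maximum at 0, and this maximum is at most 1 by (A.4). But $G_{s_1}$ is an average of translates of $G_{s_2}$, so $G_{s_1}(0)\le1$. This contradiction proves the claim.

It follows that
$$G_s(0)-1\le s_*\Delta(s)\quad\text{for every }s>0 .$$
For $s<s_*$ this comes from (A.4) and the claim. For $s\ge s_*$ with $\Delta(s)\le0$ it comes from (A.4). For $s\ge s_*$ with $\Delta(s)>0$ it holds because $G_s(0)\le1$. Putting $s=V$, taking expectations and using (A.3) gives $EG_V(0)\le1$. $\square$

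## References

Aishwarya, G. and Li, D. (2024). The Kneser–Poulsen phenomena for entropy. arXiv:2409.03664.

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* **6** 170–176.

Bénilan, Ph. and Crandall, M. G. (1991). Completely accretive operators. In *Semigroup Theory and Evolution Equations* 41–75. Dekker, New York.

Berg, C. and Forst, G. (1975). *Potential Theory on Locally Compact Abelian Groups.* Springer, Berlin.

Carvalho, C. M., Polson, N. G. and Scott, J. G. (2010). The horseshoe estimator for sparse signals. *Biometrika* **97** 465–480.

Chakraborty, A., Nott, D. J. and Evans, M. (2022). Weakly informative priors and prior-data conflict checking for likelihood-free inference. arXiv:2202.09993.

Evans, M. (2019). The measurement of statistical evidence as the basis for statistical reasoning. arXiv:1906.09484.

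Evans, M. and Jang, G. H. (2011). Weak informativity and the information in one prior relative to another. *Statist. Sci.* **26** 423–439.

Evans, M. and Moshonov, H. (2006). Checking for prior-data conflict. *Bayesian Anal.* **1** 893–914.

Fogarty, C. B. (2026). Gaussian comparison above the median. arXiv:2607.06874.

Fradelizi, M. (1997). Sections of convex bodies through their centroid. *Arch. Math.* **69** 515–522.

Gelman, A. (2006). Prior distributions for variance parameters in hierarchical models. *Bayesian Anal.* **1** 515–533.

Hobbs, B. P., Carlin, B. P., Mandrekar, S. J. and Sargent, D. J. (2011). Hierarchical commensurate and power prior models for adaptive incorporation of historical information in clinical trials. *Biometrics* **67** 1047–1056.

Ibragimov, I. A. (1956). On the composition of unimodal distributions. *Theory Probab. Appl.* **1** 255–260.

Klebanov, L. B., Maniya, G. M. and Melamed, I. A. (1984). A problem of Zolotarev and analogs of infinitely divisible and stable distributions in a scheme for summing a random number of random variables. *Theory Probab. Appl.* **29** 791–794.

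Milman, E., Nakamura, S. and Tsuji, H. (2026). Gaussian inequalities with different covariance matrices: the heterovariant Gaussian Brunn–Minkowski inequality. arXiv:2610.13596.

Nott, D. J., Drovandi, C. C., Mengersen, K. and Evans, M. (2018). Approximation of Bayesian predictive $p$-values with regression ABC. *Bayesian Anal.* **13** 59–83.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* **34** 335–343.

Schilling, R. L., Song, R. and Vondraček, Z. (2012). *Bernstein Functions: Theory and Applications*, 2nd ed. De Gruyter, Berlin.
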